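# The critical time horizon for multiagent systems with simultaneous aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time optimally controlled agents take to aggregate, when their speed is at most one and each pays the absolute value of the logarithm of its instantaneous multiplicity. For every initial measure in the unit ball of $\mathbb R^d$ and every large horizon, all minimizers collapse to a single cluster by a time that depends only on $d$. The best such time is $\sqrt{\frac12\log d}+o(1)$ as $d\to\infty$.

## 1. Introduction

Bonafini, Cavagnari and Marigonda [4] introduced an optimal control problem that rewards agents for being at the same place at the same time. Its minimizers depend on the time horizon $T$. They illustrate this with the weight $|\log m|$ and two groups of agents, which start at $(0,\pm1)$ and travel to $Q=(R,0)$. The meeting point moves with $T$ until $T=|Q|+1$, and additional time brings no further gain [4, Example 2.4].

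We ask whether every compactly supported initial measure $\mu$ has such a *critical horizon* $T_*(\mu;Q)$, and how large it can be. Even finiteness is not evident. The running cost vanishes as the mass concentrates, so lighter and lighter groups might be absorbed at later and later times. On the other hand, agents in the unit ball $B\subset\mathbb R^d$ can always meet at time $1$, which suggests a bound independent of the dimension. We prove that the critical horizon is always finite, but that no such bound holds:
$$\sup_{\mu\in\mathscr P(B)}T_*(\mu;Q)=|Q|+\sqrt{\tfrac12\log d}+o(1)\qquad\text{as }d\to\infty,\text{ uniformly in }Q.\tag{1.1}$$
In every dimension, if the horizon is large enough, each minimizer consists of a single cluster from time $\sqrt{\frac12\log d}+13$ on.

Simultaneous multiplicities appeared earlier in branched transport [3, 6]. There the cost is proportional to the speed, so the horizon plays no role. The path functionals of [5] also charge resting mass, but they are invariant under reparametrization. The closest result that we know, besides the example in [4], is due to Goldman [8]. For a one-dimensional model with a quadratic kinetic term, he determines the minimizers joining the uniform measure to a Dirac mass for large horizons. We know of no earlier bound on the aggregation time for general data.

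The upper bound in (1.1) comes from balance laws at the merging points and a monotonicity formula built on them. The lower bound uses a product of spherical codes, which it is convenient to contract one factor after another. The main results are Theorems 3.6 and 4.3.

## 2. Preliminaries and settings

Throughout, $B$ is the closed Euclidean unit ball of $\mathbb R^d$, logarithms are natural, and $C$ denotes universal constants. Spaces of probability measures carry the narrow topology. We set $\tau(m):=-m\log m$.

**Definition 2.1 (Dynamics and cost).** For $T>0$ and a compactly supported $\mu\in\mathscr P(\mathbb R^d)$, let $\boldsymbol S_T(\mu)$ be the set of probability measures $\boldsymbol\eta$ on $1$-Lipschitz curves $\gamma:[0,T]\to\mathbb R^d$ under which $\gamma(0)$ has law $\mu$. We write $\mu_t$ for the law of $\gamma(t)$. The multiplicity of $y$ at time $t$ is $\mu_t(\{y\})$, and the cost is
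$$\mathscr L(\boldsymbol\eta):=\int\!\!\int_0^T\big|\log\mu_t(\{\gamma(t)\})\big|\,dt\,d\boldsymbol\eta(\gamma)=\int_0^TH(\mu_t)\,dt .$$
Here $H(\nu)=\sum_x\tau(\nu(\{x\}))$ if $\nu$ is purely atomic, and $H(\nu)=+\infty$ otherwise.

In the notation of [4], this is the case $F\equiv B$, $L\equiv1$, $\psi=|\log|$. The entropy $H$ is concave, does not increase under push-forward, and vanishes exactly on Dirac masses.

**Definition 2.2 (Values and critical horizon).** The values with free endpoint and with target $Q\in\mathbb R^d$ are
$$V_T(\mu):=\inf_{\boldsymbol S_T(\mu)}\mathscr L,\qquad V_T(\mu;Q):=\inf\{\mathscr L(\boldsymbol\eta):\boldsymbol\eta\in\boldsymbol S_T(\mu),\ \mu_T=\delta_Q\}.$$
A single cluster travels for free, so
$$V_S(\mu)\le V_T(\mu;Q)\ \text{ for all }S,T,\qquad V_{T'}(\mu;Q')\le V_T(\mu;Q)\ \text{ if }T'\ge T+|Q-Q'|.\tag{2.1}$$
Hence $V_\infty(\mu):=\inf_TV_T(\mu;Q)$ does not depend on $Q$. The *critical horizon* is
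$$T_*(\mu;Q):=\inf\{T>0:\ V_T(\mu;Q)=V_\infty(\mu)\}\in[0,+\infty].$$

Dilating space and time by a factor $r$ multiplies values and critical horizons by $r$.

**Example 2.3.** Let $\mu=\frac12(\delta_{(0,1)}+\delta_{(0,-1)})$, as in [4]. The two groups do not split (see Lemma 2.5), and they pay $\log2$ per unit time until they meet. They can first meet at time $1$, and then only at the origin. Thus $V_\infty(\mu)=\log2$ and $T_*(\mu;Q)=|Q|+1$.

We need three preliminary facts. Existence is treated in greater generality in [4]. The other two adapt the concavity argument and the dyadic construction of branched transport (cf. [2, 11]).

**Lemma 2.4.** *The infima $V_T(\mu)$ and $V_T(\mu;Q)$ are attained when finite, and $V_T(\cdot\,;Q)$ is l.s.c. on $\mathscr P(B)$.*

*Proof.* As $r\downarrow0$, the continuous functionals
$$\nu\mapsto-\int\log\Big(r+\int\big(1-|x-y|/r\big)_+\,d\nu(y)\Big)d\nu(x)$$
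increase to $H$. So $H$ is l.s.c., and so is $\mathscr L$ by Fatou's lemma. The $1$-Lipschitz curves starting in a given closed ball form a compact set, and the marginal constraints pass to the limit. Both claims follow. ∎

**Lemma 2.5 (Stickiness).** *Let $\boldsymbol\eta$ be a minimizer of either problem, with finite cost. If $x$ is an atom of $\mu_s$, then $\boldsymbol\eta$-almost all curves with $\gamma(s)=x$ coincide on $[s,T]$.*

*Proof.* Let $m=\mu_s(\{x\})$, let $\boldsymbol\eta_x$ be $\boldsymbol\eta$ conditioned on $\gamma(s)=x$, and let $\nu_t$ be its marginals. Draw $\bar\gamma$ from $\boldsymbol\eta_x$, and let all the agents at $(s,x)$ follow $\bar\gamma$ after time $s$. This competitor is admissible. For $t\ge s$ its marginal is $\mu_t-m\nu_t+m\delta_{\bar\gamma(t)}$, whose average is $\mu_t$.

If $H(\mu_t)<\infty$, apply Jensen's inequality at each atom of $\mu_t$. The average entropy of the competitor is at most $H(\mu_t)$. Since $\tau$ is strictly concave, equality requires $\bar\gamma(t)$ to be almost surely constant. Minimality forces equality for a.e. $t\geq s$, and the curves are continuous. ∎

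In particular, if $\mu=\sum_{j=1}^Nm_j\delta_{x_j}$, then a minimizer has the form $\sum_jm_j\delta_{\gamma_j}$, and two curves that meet stay together.

**Lemma 2.6.** *For every $\mu\in\mathscr P(B)$ we have $V_3(\mu;0)\le13d$.*

*Proof.* Let $Z_0=\{0\}$, and for $j\ge1$ let $Z_j$ be a maximal $2^{-j}$-separated subset of $B$. Let $\pi_j:B\to Z_j$ be a Borel nearest point map. The agent starting at $x$ passes through $\pi_j(x)$ at time $3\cdot2^{-j}$, and moves affinely in between. Its speed is at most one, since $|\pi_j(x)-\pi_{j+1}(x)|\le3\cdot2^{-j-1}$.

By comparison of volumes, $\#Z_{j+1}\le2^{(j+3)d}$, and each value of $\pi_{j+1}$ is compatible with at most $4^d$ values of $\pi_j$. So $\mu_t$ has at most $2^{(j+5)d}$ atoms for $t\in[3\cdot2^{-j-1},3\cdot2^{-j}]$. The cost is at most $\sum_{j\ge0}3\cdot2^{-j-1}(j+5)\,d\log2=18\,d\log2\le 13d$. ∎

## 3. Existence of a critical horizon

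We fix the constants
$$\kappa:=\sqrt{2\log(2d)}>1,\quad \theta:=\max\Big\{6,\ \frac\kappa2+\frac{4+\log\kappa}{\kappa}\Big\},\quad\sigma:=\sqrt{\frac{12}\kappa},\quad\Theta_d:=\theta+2\sigma .$$
Then $\Theta_d\le\sqrt{\frac12\log d}+13$ for all $d$, and $\Theta_d=\sqrt{\frac12\log d}+O((\log d)^{-1/4})$ as $d\to\infty$.

Up to and including Proposition 3.5, we take $\mu=\sum_{j=1}^Nm_j\delta_{x_j}$ with distinct $x_j\in B$ and $m_j>0$.

**Definition 3.1 (Merging forests).** A *merging forest* with horizon $T$ is a rooted forest with leaves $1,\dots,N$, in which every inner (non-leaf) vertex has at least two children. Each vertex $v$ has a point $(t_v,x_v)\in[0,T]\times\mathbb R^d$, equal to $(0,x_j)$ at the leaf $j$. We require
$$|x_v-x_c|\le t_v-t_c\qquad\text{whenever $c$ is a child of $v$, written }c\to v.\tag{3.1}$$
Let $m_v$ be the mass of the leaves below $v$. The entropy drop at an inner vertex and the cost of the forest are
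$$w_v:=\sum_{c\to v}\tau(m_c)-\tau(m_v)=\sum_{c\to v}m_c\log\frac{m_v}{m_c}>0,\qquad\mathcal C:=TH(\mu)-\sum_{v\text{ inner}}w_v(T-t_v).$$
For a single tree, $\sum_vw_v=H(\mu)$, and so $\mathcal C=\sum_vw_vt_v$.

Let the agents move affinely along the edges and rest once they reach a root. Then $H(\mu_t)\le H(\mu)-\sum_{t_v\le t}w_v$, so $\mathscr L\le\mathcal C$. Conversely, by Lemma 2.5, the merging events of a minimizer form a forest with $\mathcal C=\mathscr L$, and with $t_c<t_v$ whenever $c\to v$. Hence $V_T(\mu)=\min\mathcal C$.

Deleting the vertices with $t_v=T$ and projecting all $x_v$ onto $B$ preserves (3.1) and the cost. We therefore **fix an optimal forest in which $x_v\in B$ for all $v$, and $t_c<t_v<T$ whenever $c\to v$.**

For $c\to v$, we call the segment from $(t_c,x_c)$ to $(t_v,x_v)$ the *edge $c$*. Its velocity is $u_c:=(x_v-x_c)/(t_v-t_c)$, and its position at time $t\in[t_c,t_v)$ is $x_c(t)$. The next lemma is the space-time counterpart of the balance condition at the branching points of a Gilbert network [7, 11].

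**Lemma 3.2 (Balance laws).** *There are numbers $\lambda_c\ge0$, with $|u_c|=1$ whenever $\lambda_c>0$, such that at each inner vertex*
$$\sum_{c\to v}\lambda_c=\lambda_v+w_v,\qquad\sum_{c\to v}\lambda_cu_c=\lambda_vu_v.\tag{3.2}$$
*At a root we use the convention $\lambda_v=0$, $u_v=0$.*

*Proof.* Keep the combinatorial forest fixed. The bounds $t_v\le T$ are inactive. So the inner points minimize $\sum w_vt_v$ under the convex constraints (3.1) locally, and hence globally. Doubling all times makes these constraints strict, so Kuhn–Tucker multipliers $\lambda_c\geq0$ exist. They vanish on inactive constraints. An active constraint has $|u_c|=1$, and it is differentiable because $t_c<t_v$. Differentiating
$$\sum_vw_vt_v+\sum_{c\to v}\lambda_c\big(|x_v-x_c|-t_v+t_c\big)$$
with respect to $t_v$ and $x_v$ gives (3.2). ∎

Thus mergers conserve the momentum $\lambda u$ and dissipate the energy $\lambda$.

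The masses may be arbitrarily unbalanced, so we separate heavy and light children, as in [10]. For each inner vertex $v$, choose a child $h(v)$ of maximal mass and call the others *light*. Let $\bar m_v$, $\bar\lambda_v$ and $\bar p_v$ be the sums of $m_c$, $\lambda_c$ and $\lambda_cu_c$ over the light children. By the second identity in (3.2),
$$\lambda_{h(v)}\le\lambda_v+\bar\lambda_v.\tag{3.3}$$
Light children have $m_c\le m_v/2$, so the first identity in (3.2) gives
$$2\bar\lambda_v\ge w_v\ge\bar m_v\log2>0.\tag{3.4}$$
For $0<t<t_v$, let $A_v(t)$ be the set of edges present at time $t$ that are light children of $v$ or lie below one.

**Lemma 3.3.** *If $t_v\ge4$ and $0<t<t_v$, then $\sum_{c\in A_v(t)}\lambda_c\le\bar\lambda_v(1+38d/t)$.*

*Proof.* Let $c$ be a light child of $v$, and let $\nu$ be the normalized restriction of $\mu$ to the leaves below $c$. By (2.1) and Lemma 2.6, $V_{t_v}(\nu;x_v)\le13d$. By Lemma 2.5, a minimizer of this problem is described by a single tree, whose root can be attached to $v$ in place of $c$. The drops are $1$-homogeneous in the masses. Optimality of the forest therefore gives $\sum w_{v'}t_{v'}\le13d\,m_c$, where $v'$ ranges over the inner vertices of the subtree with root $c$.

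Now let $v'$ range over the inner vertices of all the light subtrees of $v$. By (3.2),
$$\sum_{c\in A_v(t)}\lambda_c=\bar\lambda_v+\sum_{t_{v'}>t}w_{v'}\le\bar\lambda_v+\frac{13d\,\bar m_v}{t}.$$
We conclude by (3.4), since $26/\log2<38$. ∎

Define
$$f(s):=\exp\big(2s-\tfrac12s^2-\tfrac32\big)\ \text{ for }s\le1,\qquad f(s):=s\ \text{ for }s\ge1 .$$
For $s<1$ we have $f'=(2-s)f$ and $f''=((2-s)^2-1)f$. It follows that $f$ is positive, increasing, convex and $C^1$ on $\mathbb R$, and that
$$f(s)-sf'(s)\ge0,\qquad f'(s)+sf(s)\ge2f(s).\tag{3.5}$$

**Proposition 3.4 (Monotonicity formula).** *For each inner vertex $v$, the function*
$$\Phi(t):=e^{2\kappa t}\sum_{c\in A_v(t)}\lambda_c\,f\big(-\kappa\,x_c(t)\cdot u_c\big)\,e^{\kappa^2|x_c(t)|^2/2}$$
*is non-increasing on $(0,t_v)$. Set $\omega_v:=(x_v\cdot\bar p_v/\bar\lambda_v)_+\in[0,|x_v|]$. If $t_v\ge4$, then*
$$t_v-\omega_v+\frac\kappa4\big(|x_v|^2-\omega_v^2\big)\le\theta.\tag{3.6}$$

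*Proof.* Put $s_c=-\kappa\,x_c(t)\cdot u_c$. Along an edge with $\lambda_c>0$ we have $\dot s_c=-\kappa$ and $\frac d{dt}\frac{\kappa^2}2|x_c(t)|^2=-\kappa s_c$. The logarithmic derivative of the corresponding term of $\Phi$ is thus $\kappa\big(2-f'(s_c)/f(s_c)-s_c\big)$, which is non-positive by (3.5).

At a merger $v'$, the incoming and outgoing edges have the same exponential factors. By (3.2), $\Lambda:=\sum_{c\to v'}\lambda_c>\lambda_{v'}$ and $\sum_{c\to v'}\lambda_cs_c=\lambda_{v'}s_{v'}$. By (3.5), the map $\Lambda\mapsto\Lambda f(a/\Lambda)$ is non-decreasing for every $a\in\mathbb R$. Together with convexity, this gives
$$\sum_{c\to v'}\lambda_cf(s_c)\ge\Lambda f\Big(\frac{\lambda_{v'}s_{v'}}\Lambda\Big)\ge\lambda_{v'}f(s_{v'}).$$
Hence $\Phi$ is non-increasing.

Let $t_v\ge4$. All positions lie in $B$, $f(\kappa)=\kappa$, and $e^{\kappa^2/2}=2d$. So Lemma 3.3 gives
$$\Phi(1/\kappa)\le e^2\cdot40\,d\kappa\,\bar\lambda_v\cdot\kappa\,e^{\kappa^2/2}=20\,e^2\kappa^2e^{\kappa^2}\bar\lambda_v .$$
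Since $f$ is convex and increasing,
$$\Phi(t_v-)\ge\bar\lambda_v\,e^{2\kappa t_v}f(-\kappa\omega_v)\,e^{\kappa^2|x_v|^2/2}=\bar\lambda_v\exp\Big(2\kappa(t_v-\omega_v)+\frac{\kappa^2}2\big(|x_v|^2-\omega_v^2\big)-\frac32\Big).$$
Comparing the logarithms of these two bounds and dividing by $2\kappa$ gives (3.6). ∎

By (3.6), a late merger away from the centre is possible only if the light groups arrive moving almost radially outwards. The next proof shows that the heavy group would then have come from outside $B$.

**Proposition 3.5.** *Every root $o$ satisfies $t_o+|x_o|\le\Theta_d$. Consequently, $V_{\Theta_d}(\mu;0)\le V_T(\mu)$ for $T>\Theta_d$.*

*Proof.* Suppose that $t_o+|x_o|>\theta+2\sigma$. Then $t_o>\theta-1\ge5$, and (3.6) gives $t_o\le\theta+|x_o|$. Hence $|x_o|>\sigma$. By (3.6) and the choice of $\sigma$, we also have
$$\omega_v^2\ge|x_v|^2-\sigma^2\qquad\text{whenever }t_v\ge\theta-2.\tag{3.7}$$
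Call a vertex $v$ *incoming* if $|x_v|>\sigma$ and $-\lambda_v\,x_v\cdot u_v\ge\lambda_v\rho_v$, where $\rho_v:=\sqrt{|x_v|^2-\sigma^2}$. The root $o$ is incoming, because $\lambda_o=0$.

Let $v$ be incoming with $t_v\ge\theta-2$. Then $v$ is an inner vertex, and we write $h=h(v)$. By (3.7), $\omega_v\ge\rho_v>0$. So (3.2) gives
$$-\lambda_h\,x_v\cdot u_h=-\lambda_v\,x_v\cdot u_v+\bar\lambda_v\omega_v\ge(\lambda_v+\bar\lambda_v)\rho_v>0 .$$
Thus $\lambda_h>0$ and $|u_h|=1$, and (3.3) yields $y:=-x_v\cdot u_h\ge\rho_v$. With $s=t_v-t_h$ we have $x_h=x_v-su_h$, so $|x_h|^2-\sigma^2=\rho_v^2+2sy+s^2$. Therefore
$$\rho_v+s\le\rho_h\le y+s=-x_h\cdot u_h .$$
So $h$ is incoming, and $\rho_h+t_h\ge\rho_v+t_v$.

Follow heavy children from $o$ until the first vertex $v$ with $t_v<\theta-2$. There $\rho_v\ge t_o-t_v>1$, which contradicts $x_v\in B$. This proves the first claim.

Let $T>\Theta_d$. If the forest had several roots, we could join them to a new root at $(\Theta_d,0)$ and strictly decrease $\mathcal C$. So it is a single tree. By following it and then moving together, the agents reach the origin by time $\Theta_d$, at cost at most $\mathcal C=V_T(\mu)$. ∎

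We now pass to arbitrary initial measures.

**Theorem 3.6 (Aggregation in finite time).** *Let $\mu\in\mathscr P(B)$ and $Q\in\mathbb R^d$.*

*i) We have $V_T(\mu)=V_\infty(\mu)\le13d$ for $T>\Theta_d$, and $V_T(\mu;Q)=V_\infty(\mu)$ for $T>\Theta_d+|Q|$. In particular, $T_*(\mu;Q)\le|Q|+\Theta_d$.*

*ii) For these horizons and every minimizer of the respective problem, $\mu_t$ is a Dirac mass for all $t\in[\Theta_d,T]$.*

*Proof.* Let $T>\Theta_d$. The value $V_T(\mu)$ is finite by (2.1) and Lemma 2.6, so it has a minimizer $\boldsymbol\eta$. After projecting, we may assume that its curves stay in $B$. For a.e. $s\in(0,T-\Theta_d)$, the measure $\mu_s$ is purely atomic.

Fix such an $s$, and choose finite sets $E_n$ with $\mu_s(E_n)\uparrow1$. Let $\mu^n_t$ be the marginals of $\boldsymbol\eta$ conditioned on $\gamma(s)\in E_n$. By concavity, $\mu_s(E_n)H(\mu_t^n)\le H(\mu_t)$. Proposition 3.5 gives
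$$V_{\Theta_d}(\mu_s^n;0)\le V_{T-s}(\mu^n_s)\le V_T(\mu)/\mu_s(E_n).$$
Let $n\to\infty$ and then $s\to0$. By Lemma 2.4, $V_{\Theta_d}(\mu;0)\le V_T(\mu)$. Together with (2.1) and Lemma 2.6, this proves i).

A minimizer as in ii) has total cost $V_\infty(\mu)<\infty$. For $S\in(\Theta_d,T)$, its cost on $[0,S]$ is already at least $V_S(\mu)=V_\infty(\mu)$. Hence $H(\mu_t)=0$ for a.e. $t>\Theta_d$. The claim follows by continuity of $t\mapsto\mu_t$. ∎

The argument also covers the power weights of branched transport in their classical range. We do not claim that the bound is sharp for them.

**Corollary 3.7.** *Let $1-1/d<\alpha<1$, and replace the weight $|\log m|$ by $m^{\alpha-1}$. Then Theorem 3.6 ii) holds with $\Theta_d$ replaced throughout by $\Theta_D$, where $D=Cd\,(1-(1-\alpha)d)^{-2}$.*

*Proof.* Let $\epsilon=1-\alpha$. For a fixed horizon, the weight $(m^{-\epsilon}-1)/\epsilon$ has the same minimizers. This weight is infinite at $0$, and $\tau(m)=(m^\alpha-m)/\epsilon$ is strictly concave with $\tau(0)=\tau(1)=0$. So Lemmas 2.4, 2.5 and 3.2 hold with the same proofs.

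A measure with $N$ atoms has running cost at most $(N^\epsilon-1)/\epsilon\le N^\epsilon\log N$. Hence the sum in Lemma 2.6 is at most $Cd(1-\epsilon d)^{-2}$. The drops are now $\alpha$-homogeneous, and
$$w_v=\frac1\epsilon\sum_{c\to v}m_c^\alpha\big(1-(m_c/m_v)^\epsilon\big)\ge\frac12\sum_{c\text{ light}}m_c^\alpha .$$
With $\sum_{c\text{ light}}m_c^\alpha$ in place of $\bar m_v$, the proof of Lemma 3.3 gives the same estimate with $D$ in place of $d$. In the rest of the argument, the dimension affects the time bound only through that estimate. ∎

## 4. Sharpness of the bound

We return to the logarithmic weight. We first construct a set of directions on which the squared length of a barycentre is controlled, almost without loss, by the entropy deficit. It is a small-bias code in the sense of [9].

**Lemma 4.1.** *Let $q$ be a sufficiently large power of two, and let $L=\log q$. There are $n\le CL^3$ and a set $\Sigma$ of $q$ unit vectors in $\mathbb R^n$ with zero sum, such that every probability vector $\nu=(\nu_z)_{z\in\Sigma}$ satisfies*
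$$\Big|\sum_z\nu_z\,z\Big|^2\le1-\frac{H(\nu)}L+q^{-1/8}.$$

*Proof.* Set $\beta=1/(18L)$ and $n=\lceil8\beta^{-2}\log(2q)\rceil$. Let $G=\mathbb F_2^{\log_2q}$, and draw $y_1,\dots,y_n$ independently and uniformly from $G\setminus\{0\}$. The unit vectors $z(x)=n^{-1/2}((-1)^{y_l\cdot x})_{l\le n}$, $x\in G$, have zero sum.

For $x\ne x'$, the product $z(x)\cdot z(x')$ depends only on $x+x'$. It is an average of $n$ independent signs with mean $-1/(q-1)$. By Hoeffding's inequality, it deviates from this mean by more than $\beta/2$ with probability at most $1/q$. A union bound over the $q-1$ values of $x+x'$ gives a set $\Sigma$ with $|z\cdot z'|\le\beta$ for $z\ne z'$.

Write $b=\sum_z\nu_zz$, $\Delta=L-H(\nu)$ and $p=\max_z\nu_z$.

*Case $p\le2/3$.* Since $b=\sum_z(\nu_z-1/q)z$, Pinsker's inequality gives
$$|b|^2\le\sum_z\nu_z^2+\beta\Big(\sum_z|\nu_z-1/q|\Big)^2\le\sum_z\nu_z^2+\frac{\Delta}{9L}.$$
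All terms of $\Delta=\sum_z[\nu_z\log(q\nu_z)-\nu_z+1/q]$ are non-negative. For $L\ge8$, those with $\nu_z\ge q^{-1/8}$ are at least $\frac34L\nu_z$. Thus $\sum_z\nu_z^2\le q^{-1/8}+\frac23\cdot\frac{4\Delta}{3L}$, and $|b|^2\le\Delta/L+q^{-1/8}$.

*Case $p=1-\epsilon>2/3$.* Here
$$|b|^2\le p^2+2\beta p\epsilon+\epsilon^2=1-2(1-\beta)p\epsilon\le1-\tfrac54\epsilon .$$
Also $H(\nu)\le\tau(\epsilon)+\tau(1-\epsilon)+\epsilon L$. Maximizing over $\epsilon\in[0,1]$, we get
$$|b|^2-1+\frac{H(\nu)}L\le\frac{\tau(\epsilon)+\tau(1-\epsilon)-\epsilon L/4}{L}\le\frac{\log(1+q^{-1/4})}L\le q^{-1/8}.\qquad∎$$

Let $d$ be large, let $k=\lfloor d/(\log d)^4\rfloor$, and let $q$ be the power of two in $[k^8,2k^8)$. Take $L$, $n$ and $\Sigma$ from Lemma 4.1. Then $kn\le d$, so we may regard $(\mathbb R^n)^k$ as a subspace of $\mathbb R^d$.

Define $\ell_0=0$, $\ell_i=1+\sqrt{1+\ell_{i-1}^2}$ and $K=\ell_{k+1}$. Then $\ell_1=2$, and $1\le\ell_i-\ell_{i-1}\le1+1/(2\ell_{i-1})$ for $i\ge2$. Hence, for $i\geq1$,
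$$\ell_i^2-\ell_{i-1}^2=2\ell_i,\qquad\ell_i\ge i+1,\qquad K\le k+2+\tfrac12\log(k+1).\tag{4.1}$$
Set
$$\ell(t):=Ke^{-t},\qquad g(t):=\int_0^t\frac{ds}{\ell(s)}=\frac1{\ell(t)}-\frac1K,\qquad t_i:=\log\frac K{\ell_i},\qquad a_i:=\sqrt{2\ell_i}\,g(t_i).$$
Let $\xi_1,\dots,\xi_k$ be independent and uniform on $\Sigma$, and let $\hat\mu$ be the law of $(a_1\xi_1,\dots,a_k\xi_k)$. Since $a_i^2\le2/(i+1)$, this measure is supported in $rB$, where $r:=\sqrt{2\log(k+1)}$.

The competitor in the next lemma is a smoothed form of the scheduling rule of Berg, Vesilo and Harchol-Balter [1, Theorem 7, with $p=1/2$]. Each block plays the role of a job, and the squared speed is the shared resource. We use none of their results.

**Lemma 4.2.** *We have $V_\infty(\hat\mu)\le L\sum_{i=1}^kt_i$. Moreover, the functions $\varphi_i(t):=t+a_i^2/(2g(t))$ satisfy*
$$\sum_{i=1}^k\min_{t>0}\varphi_i(t)\ge\sum_{i=1}^kt_i+\frac K2-1-\frac12\log(k+1).$$

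*Proof.* Let the $i$-th block of the position at time $t$ be $\sqrt{2\ell_i}\,(g(t_i)-g(t))_+\,\xi_i$. For $t\in(t_{j+1},t_j)$, the squared speed is $\sum_{i\le j}2\ell_i/\ell(t)^2=\ell_j^2/\ell(t)^2\le1$, and the entropy is $jL$. All agents are at the origin at time $t_1$, and the total cost is $L\sum_it_i$.

Next, $\varphi_i'=1-a_i^2/(2g^2\ell)$ vanishes at $t_i$, and $g^2\ell=4\sinh^2(t/2)/K$ is increasing. So $\min\varphi_i=\varphi_i(t_i)=t_i+1-\ell_i/K$. By (4.1), $\sum_{i\le k}\ell_i=\ell_k^2/2=K^2/2-K$. The minima therefore add up to $\sum_it_i+k+1-K/2$, and the bound on $K$ in (4.1) concludes the proof. ∎

We now show that any evolution at least as cheap as this competitor needs almost as much time.

**Theorem 4.3 (Sharpness).** *For every sufficiently large $d$ there is a finitely supported $\mu^d\in\mathscr P(B)$ such that*
$$T_*(\mu^d;Q)\ge|Q|+\sqrt{\tfrac12\log d}-C\frac{\log\log d}{\sqrt{\log d}}\qquad\text{for all }Q\in\mathbb R^d .$$
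*Together with Theorem 3.6, this proves (1.1).*

*Proof.* Suppose that $V_T(\hat\mu;Q)=V_\infty(\hat\mu)$. Take a minimizer, and let it rest at $Q$ after time $T$. By Lemma 2.5, the position $X(t)$ of an agent is a function of $\xi=(\xi_1,\dots,\xi_k)$, and the $\sigma$-algebras $\mathcal F_t$ generated by $X(t)$ decrease in $t$.

Let $0<s_1<\dots<s_M\le T$ be the merging times, and set $s_0=0$. Then $\mathcal F_t$ is constant on each $[s_{l-1},s_l)$, $\mathcal F_0$ is generated by $\xi$, and $\mathcal F_{s_M}$ is trivial. The evolution is optimal for every larger horizon. So Theorem 3.6, after rescaling, gives
$$s_M\le r\,\Theta_d\le C\log k.\tag{4.2}$$

Write $\|\cdot\|$ for the $L^2$ norm of a random vector. The operators $P_l:=\mathbb E[\,\cdot\,|\mathcal F_{s_{l-1}}]-\mathbb E[\,\cdot\,|\mathcal F_{s_l}]$ are mutually orthogonal projections, and $\sum_lP_l=\mathrm{Id}-\mathbb E$. Set $\pi_{il}:=\|P_l\xi_i\|^2$, so that $\sum_l\pi_{il}=1$ for each $i$.

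*The entropy.* By subadditivity of conditional entropy, and Lemma 4.1 applied to the conditional law of each $\xi_i$,
$$H(\mu_t)=kL-H(\xi\,|\,X(t))\ge\sum_i\big(L-H(\xi_i\,|\,X(t))\big)\ge L\Big(\sum_i\big\|\mathbb E[\xi_i|\mathcal F_t]\big\|^2-1\Big).$$
Here we used $q^{-1/8}\le1/k$. Moreover, $\|\mathbb E[\xi_i|\mathcal F_t]\|^2=\sum_{l:\,s_l>t}\pi_{il}$. Integrating over $[0,s_M]$ and using Lemma 4.2, we obtain
$$\sum_{i,l}\pi_{il}\,s_l\le\frac{V_\infty(\hat\mu)}L+s_M\le\sum_it_i+s_M.\tag{4.3}$$

*The speed limit.* Let $X_i$ be the $i$-th block of $X$. Since $P_lX_i(s_l)=0$, we have $a_iP_l\xi_i=-\int_0^{s_l}P_l\dot X_i\,dt$. By the Cauchy–Schwarz inequality,
$$a_i^2\,\pi_{il}\le g(s_l)\int_0^{s_l}\ell(t)\,\|P_l\dot X_i(t)\|^2\,dt .$$
Let $b(t)=\mathbb EX(t)$ be the barycentre. By orthogonality, $\sum_{i,l}\|P_l\dot X_i\|^2\le1-|\dot b|^2$. Hence
$$\sum_{i,l}\pi_{il}\,\frac{a_i^2}{2g(s_l)}\le\frac12\Big(K-\ell(s_M)-\int_0^{s_M}\ell\,|\dot b|^2\,dt\Big).\tag{4.4}$$

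*Conclusion.* The left-hand sides of (4.3) and (4.4) add up to $\sum_{i,l}\pi_{il}\varphi_i(s_l)$, which is at least $\sum_i\min\varphi_i$. By Lemma 4.2 and (4.2),
$$\ell(s_M)+\int_0^{s_M}\ell\,|\dot b|^2\,dt\le2s_M+2+\log(k+1)\le C\log k=:\Lambda .$$
Let $\bar t=\log(K/\Lambda)$, which is positive for large $d$. Since $\ell(s_M)\le\Lambda=\ell(\bar t)$, we have $\bar t\le s_M\le T$. Since $b(0)=0$,
$$|b(\bar t)|^2\le g(\bar t)\int_0^{\bar t}\ell\,|\dot b|^2\,dt\le\frac{\Lambda}{\ell(\bar t)}=1 .$$
The curve $b$ is $1$-Lipschitz and $b(T)=Q$. Therefore
$$T\ge\bar t+|Q|-1\ge|Q|+\log k-\log\log k-C .$$
This bounds $T_*(\hat\mu;Q)$ from below for every $Q$. Let $\mu^d$ be the image of $\hat\mu$ under $x\mapsto x/r$. Then
$$T_*(\mu^d;Q)\ge|Q|+\frac{\log k-\log\log k-C}{\sqrt{2\log(k+1)}},$$
and the claim follows from $\log k=\log d-O(\log\log d)$. ∎

The aggregation time in Theorem 3.6 ii) is sharp as well. Indeed, if an evolution of cost $V_\infty(\mu^d)$ satisfies $\mu_S=\delta_z$, then $S\ge T_*(\mu^d;z)$. So, for large horizons, *every* minimizer starting from $\mu^d$ first becomes a single cluster at time $\sqrt{\frac12\log d}+o(1)$.

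## References

[1] B. Berg, R. Vesilo, M. Harchol-Balter, *heSRPT: Optimal parallel scheduling of jobs with known sizes*, arXiv:1903.09346.

[2] M. Bernot, V. Caselles, J.-M. Morel, *Optimal Transportation Networks*, Lecture Notes in Math. 1955, Springer, 2009.

[3] M. Bernot, A. Figalli, *Synchronized traffic plans and stability of optima*, ESAIM Control Optim. Calc. Var. 14 (2008), 864–878.

[4] M. Bonafini, G. Cavagnari, A. Marigonda, *Optimal control for multiagent systems with simultaneous aggregation*, arXiv:2503.09168.

[5] A. Brancolini, G. Buttazzo, F. Santambrogio, *Path functionals over Wasserstein spaces*, J. Eur. Math. Soc. 8 (2006), 415–434.

[6] L. Brasco, G. Buttazzo, F. Santambrogio, *A Benamou–Brenier approach to branched transport*, SIAM J. Math. Anal. 43 (2011), 1023–1040.

[7] E. N. Gilbert, *Minimum cost communication networks*, Bell System Tech. J. 46 (1967), 2209–2227.

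[8] M. Goldman, *Self-similar minimizers of a branched transport functional*, arXiv:1704.05342.

[9] J. Naor, M. Naor, *Small-bias probability spaces: efficient constructions and applications*, SIAM J. Comput. 22 (1993), 838–856.

[10] D. D. Sleator, R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci. 26 (1983), 362–391.

[11] Q. Xia, *Optimal paths related to transport problems*, Commun. Contemp. Math. 5 (2003), 251–279.
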